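# Information Elicitation from Mostly Adversarial Crowds with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much influence a colluding adversary must have on payments in multi-task peer prediction when the prior is arbitrary. There are $n$ agents, an $\alpha$ fraction of them adversarial, and $m$ i.i.d. tasks with a fixed number $c$ of possible answers. Let $M=\min\{n,c^m\}$.

We give a minimal, detail-free mechanism with payments in $[0,1]$. When the rational agents are truthful, the adversary cannot push any of them below a baseline set by their signals, and it can lift them above these baselines by at most
$$\frac{\log\frac1{1-\alpha}}{\log M}$$
on average. As $M\to\infty$, truth-telling is $o(1)$-dominant among strategies that ignore the order of the tasks. Agents sharing a uniform signal earn $1-o(1)$, and agents with independent signals earn $o(1)$.

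For every fixed $\alpha$, the bound is optimal up to a factor $1+o(1)$ among mechanisms with this reward gap. With at least $\log_c n$ tasks, vanishing average influence is compatible with a constant reward gap exactly when $n^{1-o(1)}$ agents are rational. Averaging over agents is unavoidable.

A second mechanism pays according to $K\log K$, where $K$ is the correlation matrix of the reports. Given many tasks, it has the same influence bound and, under a nondegeneracy condition, also penalizes loss of information.

**CCS CONCEPTS:** • Theory of computation → Algorithmic mechanism design; • Mathematics of computing → Information theory.

**KEYWORDS:** information elicitation, peer prediction, adversarial majority

## 1 INTRODUCTION

A requester who buys judgments from an open platform often cannot check them. Peer prediction lets her pay each worker by comparing the worker's answers with those of others. This also gives every participant some control over everyone else's wages. A group that does not care about money can use that control to make honest work unprofitable, or to reward bad work at the requester's expense.

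Schoenebeck, Yu, and Zhang [17] formalized this threat. Their *rowdy crowds* contain rational agents and an $\alpha$ fraction of colluding adversaries. They ask that truth-telling under the least favorable adversary pay almost as much as any strategy profile under the most favorable one. In other words, the adversary's effect on payments should vanish as the crowd grows.

By a reduction to robust learning, they achieve this in two homogeneous settings. One has symmetric priors, symmetric strategy profiles, and $\alpha<1/900$. The other is the symmetric Dawid–Skene model, with a smaller bound on $\alpha$. For general priors their error remains of order $\alpha$.

Can the adversary's effect vanish for *every* prior, and how large an adversary can be tolerated? Learning the prior cannot answer this. If the prior is arbitrary, a coalition is indistinguishable from a community of honest agents who share a viewpoint. We show that payments can be protected without learning the prior or identifying anyone.

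**Our Contributions.** We measure the adversary's *influence* by how much it can raise the payments of truthful rational agents, on average, by changing its strategy. Payments lie in $[0,1]$. To exclude constant payments, we track the *reward gap* between a crowd sharing one uniform signal and a crowd of independent agents.

First, we give a mechanism with influence at most $\log\frac1{1-\alpha}/\log M$ for all priors and all $\alpha<1$ (Sect. 5). It need not know $\alpha$ and reads at most $\lceil\log_c n\rceil$ answers per agent. Its reward gap tends to 1. Truth-telling is approximately dominant for every agent, among strategies that ignore the order of the tasks.

Second, we introduce a multi-agent information measure given by the diagonal blocks of $K\log K$ (Sect. 6). The resulting mechanism has influence at most $\log\frac1{1-\alpha}/\log n$. For each prior, its truthfulness error tends to zero as the number of tasks grows. Under a nondegeneracy condition, it also charges an agent in proportion to the information she destroys.

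Third, we prove a matching lower bound, including the leading constant for fixed $\alpha$ (Sect. 7). It yields a threshold. With $\log_c n$ tasks and a constant reward gap, influence can vanish when only $n/\log n$ agents are rational, but not when only $n^{0.99}$ are. We also show that, for fixed $\alpha$, no mechanism with a constant reward gap can protect every individual payment under every prior.

Both mechanisms come from one framework (Sect. 4): pay the *logarithm* of a soft count of the agents who support one's whole list of answers. The adversary can then distort payments by a bounded amount per agent, while the reward for information grows with the length of the list.

### 1.1 Related Work

Multi-task peer prediction originates with Dasgupta and Ghosh [6]. Shnayder et al. [18] defined informed truthfulness, Kong and Schoenebeck [12] derived truthfulness from data processing, and Kong [11] obtained dominant truthfulness with finitely many tasks. These guarantees restrict the peers' strategies, and Kong's dominance fails without that restriction [8]. Zhang and Schoenebeck [21] handle task-dependent strategies by randomly permuting tasks, which motivates our strategy class.

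The closest work is [17], which builds on robust batch learning [15]. Its requirement resembles the *immunity* of Abraham et al. [1]. Jurca and Faltings [10] and Zhao et al. [22] design payments against coalitions or malicious agents using knowledge of the signal model. Witt et al. [20] tolerate a malicious minority in a symmetric binary model. Steinhardt et al. [19] tolerate an adversarial majority when selecting good items, using some ratings by the requester. None of these gives vanishing influence for arbitrary priors.

Several of our tools are borrowed. Paying the logarithm of a frequency ratio goes back to Prelec [14] and to Radanovic and Faltings [16]. Section 5 uses the method of types [5]. The matrix logarithm appears as a scoring rule in [7], von Neumann entropies of kernel matrices are studied in [2], and multiparty correlation measures built on block correlation matrices are studied in [3].

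## 2 MODEL

We follow [17]. Each of $n\ge2$ agents receives a signal in $\mathcal X$ on each of $m$ tasks, where $|\mathcal X|=c\ge2$. The columns of the signal matrix $X\in\mathcal X^{n\times m}$ are i.i.d. from an arbitrary prior $P$ on $\mathcal X^n$. We call a row a *sheet* and write $X_S$ for the rows in $S$.

A mechanism $\mathcal L:\mathcal X^{n\times m}\to[0,1]^n$ maps reports to payments. It is thus minimal and detail-free. A randomized mechanism is represented by its expectation. Logarithms are natural.

### 2.1 Model for the Crowd

The agents are divided into a rational set $\mathcal R$ of size $h=(1-\alpha)n\ge1$ and an adversarial set $\mathcal A$. The mechanism does not know the division.

An adversary strategy $\sigma_{\mathcal A}$ is a randomized map from the *entire* signal matrix to the reports of $\mathcal A$. It is *local* if it reads only $X_{\mathcal A}$, as in [17]. Our lower bounds need only local adversaries.

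A rational strategy $\sigma_i$ is a randomized map from sheets to sheets, using private coins. We require it to be *order-blind*: $\sigma_i(\pi x)$ has the law of $\pi\sigma_i(x)$ for every permutation $\pi$ of the tasks. The task-independent strategies of [17] are order-blind. So is every strategy of an agent who sees only her signals, in a private random order.

A strategy is *uninformed* if the law of $\sigma_i(x)$ does not depend on $x$. We write $\tau$ for the truthful profile and $u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})$ for agent $i$'s expected payment.

### 2.2 Mechanism Design

Informed truthfulness in [17] compares both rational profiles and adversary strategies. We separate the two comparisons.

**Definition 2.1.** A mechanism is ***$\delta$-truthful*** at $P$ if, for every set $\mathcal R$, every $i\in\mathcal R$, and all $\sigma_{\mathcal R},\sigma_{\mathcal A}$,
$$u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le u_i(\tau,\sigma_{\mathcal A})+\delta,$$
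and moreover $u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le\delta$ whenever $\sigma_i$ is uninformed.

Taking $\mathcal R=\{i\}$ shows that truth-telling is then $\delta$-dominant.

**Definition 2.2.** The ***influence*** of an $\alpha$ fraction of adversaries is
$$\mathrm{Inf}_\alpha=\sup_{P,\ |\mathcal R|=h,\ \sigma_{\mathcal A},\ \sigma'_{\mathcal A}}\ \frac1h\sum_{i\in\mathcal R}\big(u_i(\tau,\sigma'_{\mathcal A})-u_i(\tau,\sigma_{\mathcal A})\big)_+ .$$
In the *consensus prior*, all agents see the same uniform signal. In the *independent prior*, they see independent uniform signals. The ***reward gap*** $\Delta$ is the average payment under the former minus that under the latter, when all $n$ agents are truthful.

For any $\sigma_{\mathcal R},\sigma_{\mathcal A},\sigma'_{\mathcal A}$, the two definitions give
$$u_i(\tau,\sigma_{\mathcal A})\ge u_i(\sigma_{\mathcal R},\sigma'_{\mathcal A})-\delta-\epsilon_i,$$
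where the $\epsilon_i\ge0$ average to at most $\mathrm{Inf}_\alpha$. This is the central condition of [17, Definition 2.2], with the adversary's share of the error averaged over agents. Our main result is the following.

**Theorem 2.3.** *Fix $c$ and let $M=\min\{n,c^m\}\to\infty$.*

1. *There is a mechanism that is $o(1)$-truthful at every prior, has $\Delta=1-o(1)$, and satisfies $\mathrm{Inf}_\alpha\le\log\frac1{1-\alpha}/\log M$ for every $\alpha<1$.*
2. *For fixed $\alpha\in(0,1)$, every mechanism with $\Delta=1-o(1)$ has $\mathrm{Inf}_\alpha\ge(1-o(1))\log\frac1{1-\alpha}/\log M$.*
3. *If $\alpha$ varies with $n$ and $m$, mechanisms with $\Delta=\Omega(1)$ and $\mathrm{Inf}_\alpha=o(1)$ exist if and only if $n/h=M^{o(1)}$.*

## 3 PRELIMINARY: MATRIX AND TAIL INEQUALITIES

Let $f(t)=t\log t$, with $f(0)=0$. The logarithm of a positive semidefinite matrix is taken on its range. Since $f$ is operator convex, it satisfies the operator Jensen inequality.

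**Lemma 3.1** ([4, Ch. V], [9]). *If $Y\succeq0$ and $U^\top U=I$, then $f(U^\top YU)\preceq U^\top f(Y)U$.*

The next lemma is the nonnegativity of quantum relative entropy, applied after normalizing traces.

**Lemma 3.2** (Klein's inequality [13, Theorem 11.7]). *If $0\preceq C\preceq C'$ and $C\ne0$, then*
$$\operatorname{tr}C(\log C'-\log C)\le\operatorname{tr}C\cdot\log\frac{\operatorname{tr}C'}{\operatorname{tr}C}.$$

We also use the Chernoff bounds. A binomial variable with mean $\mu$ is at most $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$. For $\beta\in(0,1]$, it is at least $(1+\beta)\mu$ with probability at most $e^{-\beta^2\mu/3}$.

## 4 META ALGORITHM

We score each agent within every sub-crowd that contains her. The mechanism pays her score in the full crowd. Her score within $\mathcal R$ serves as her baseline, although the mechanism cannot compute it.

**Definition 4.1.** A *crowd score with scale $\Lambda$* is a family of functions $\Phi_i(z_S)$, for $i\in S\subseteq[n]$, that commutes with renaming the agents. For every report matrix $z$ and nonempty $S$, we require $\Phi_i(z):=\Phi_i(z_{[n]})\in[0,1]$ and
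$$\Phi_i(z_S)\le\Phi_i(z)\quad\text{for all }i\in S,\tag{1}$$
$$\frac1{|S|}\sum_{i\in S}\big(\Phi_i(z)-\Phi_i(z_S)\big)\le\frac{\log(n/|S|)}{\Lambda}.\tag{2}$$

Thus outsiders never hurt a member of $S$, and they help the members only a little on average.

**Theorem 4.2.** *Let $\mathcal L_i=\Phi_i$ for a crowd score with scale $\Lambda$, and let $v_i=\mathbb E\,\Phi_i(X_{\mathcal R})$.*

1. *For every prior and adversary, the differences $u_i(\tau,\sigma_{\mathcal A})-v_i$, for $i\in\mathcal R$, are nonnegative and average to at most $\log(n/h)/\Lambda$. Hence $\mathrm{Inf}_\alpha\le\log\frac1{1-\alpha}/\Lambda$.*
2. *Suppose $i\in J\subseteq\mathcal R$ and $P$ is invariant under permutations of $J$. Then $u_i(\tau,\sigma_{\mathcal A})$ varies by at most $\log(n/|J|)/\Lambda$ over local adversaries.*

The proof is in Appendix A. It remains to find crowd scores that have a large scale and also satisfy a data-processing inequality. We give two.

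## 5 PEER PREDICTION WITH FEW TASKS

Set
$$\ell=\min\{m,\lceil\log_c n\rceil\},\qquad B=(\ell+1)^{c^2},\qquad Z=\log(B^2c^\ell).$$
In this section, sheets are truncated to the first $\ell$ tasks. For $x,y\in\mathcal X^\ell$, let $t_{ab}$ count the tasks on which $x$ is $a$ and $y$ is $b$. There are at most $B$ such tables. Writing $t_{a\cdot}$ and $t_{\cdot b}$ for the margins, define
$$W(x,y)=\frac{\ell!\,\prod_{a,b}t_{ab}!}{\prod_a t_{a\cdot}!\,\prod_b t_{\cdot b}!}.$$
This is the reciprocal of the probability that shuffling $x$ reproduces the table, as in Fisher's exact test.

> **MECHANISM 1:** Soft-count mechanism
>
> **Input:** Reports $z$ and an index $i$
>
> **Result:** Payment for agent $i$
>
> Set $\kappa(x,y)=W(x,y)$ for $x\ne y$, and $\kappa(x,x)=B^2W(x,x)$.
>
> Output $\displaystyle\mathcal L_i(z)=\frac1Z\log\Big(\frac1n\sum_{j=1}^n\kappa(z_i,z_j)\Big)$.

Let $I_{ij}$ be the Shannon mutual information between the signals of $i$ and $j$ on one task.

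**Theorem 5.1.** *Mechanism 1 pays a crowd score with scale $\log M$. At every prior it is $\delta$-truthful with*
$$\delta=\frac{\log(2B^4)}{Z}=O\Big(\frac{c^2\log(\ell+1)}{\ell}\Big).$$
*If $h\ge2$, then for every $i\in\mathcal R$ and every adversary,*
$$u_i(\tau,\sigma_{\mathcal A})\ge\frac1{h-1}\sum_{j\in\mathcal R\setminus\{i\}}\frac{I_{ij}}{\log c}-\delta-\frac{\log(n/h)}{\log M}.\tag{3}$$
*Moreover, $\Delta\ge1-2\delta$.*

The proof is in Appendix B. Its main point is that each adversarial sheet has a fixed amount of support to distribute, relative to the support that rational agents already receive from identical sheets. The extra weight on exact matches brings this amount down to $1+1/B$, which gives the sharp constant. Manipulating a sheet multiplies its expected support by at most a polynomial in $\ell$, which the logarithm makes negligible.

For homogeneous crowds no averaging is needed.

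**Corollary 5.2.** *Fix $c$, $\alpha<1$, and $\rho,\epsilon>0$. For all large $M$, Mechanism 1 is $\epsilon$-informed truthful in the sense of [17] on all exchangeable priors whose pairwise total variation mutual information is at least $\rho$.*

*Proof.* The adversaries of [17] are local. Truth-telling is an approximate equilibrium by $\delta$-truthfulness. It is approximately the best-paid profile across adversaries by Theorem 4.2(2) with $J=\mathcal R$. Pinsker's inequality gives $I_{ij}\ge2\rho^2$, so (3) eventually exceeds the bound $\delta$ on uninformed payments. ∎

The corollary covers the symmetric Dawid–Skene model and allows asymmetric strategy profiles. For priors that are only pairwise symmetric, we claim just the averaged guarantee.

## 6 PEER PREDICTION WITH MANY TASKS

For fixed $\alpha$, the truthfulness error in Theorem 5.1 exceeds the influence bound by a factor of order $\log\log M$. The theorem also gives no penalty for partly informative reports. With more tasks we can address both points.

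For a sheet $x\in\mathcal X^m$, let $V(x)\subseteq\mathbb R^m$ consist of the vectors that sum to zero and are constant on each level set of $x$. Its dimension is at most $d=c-1$.

> **MECHANISM 2:** Spectral mechanism
>
> **Input:** Reports $z$ and an index $i$
>
> **Result:** Payment for agent $i$
>
> For each $j$, let the columns of $A_j$ be an orthonormal basis of $V(z_j)$.
>
> Form the block matrix $K$ with blocks $K_{jk}=A_j^\top A_k$.
>
> Output $\displaystyle\mathcal L_i(z)=\frac{\operatorname{tr}\,(K\log K)_{ii}}{d\log n}$.

For binary signals and nonconstant sheets, $K$ is the ordinary sample correlation matrix.

For a joint distribution $(p_{ab})$, the $\chi^2$-information is $\sum_{a,b}p_{ab}^2/(p_{a\cdot}p_{\cdot b})-1$. Write $\chi^2_{ij}$ for its value on the signals of $i$ and $j$, and $\hat\chi^2(x,y)$ for its value on the empirical distribution of two sheets. Define
$$\mathrm{loss}(\sigma_i)=\frac1d\,\mathbb E\big[\hat\chi^2(X_i,X_i)-\hat\chi^2(X_i,\sigma_i(X_i))\big]\in[0,1].$$
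The loss is zero exactly when the strategy almost surely never gives the same report on two tasks with different signals. Also let
$$\gamma_i=\min_{\operatorname{Var}\phi(X_{i,1})=1}\ \frac1{h-1}\sum_{j\in\mathcal R\setminus\{i\}}\operatorname{Var}\mathbb E[\phi(X_{i,1})\mid X_{j,1}],$$
with $\gamma_i=0$ if $i$'s signal is constant. This is positive, for example, if $i$'s joint distribution with one rational peer has full rank.

**Theorem 6.1.** *Mechanism 2 pays a crowd score with scale $\log n$. If all nonzero single-agent signal probabilities under $P$ are at least $p$, it is $\delta$-truthful at $P$ with*
$$\delta=O\Big(\frac{cn\log(nm)}{\sqrt{pm}}\Big).$$
*Now fix $n$, $P$, and $h\ge3$, and put $\theta=(\log h-1)/\log n$. As $m\to\infty$, we have $\Delta\to1$ and, for each $i\in\mathcal R$, uniformly over strategies,*
$$u_i(\tau,\sigma_{\mathcal A})\ge\frac{\theta}{d(h-1)}\sum_{j\in\mathcal R\setminus\{i\}}\chi^2_{ij}-o(1),\tag{4}$$
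$$u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le u_i(\tau,\sigma_{\mathcal A})-\theta\gamma_i\,\mathrm{loss}(\sigma_i)+o(1).\tag{5}$$

The proof is in Appendix C, and we outline it here. Deleting agents compresses $K$. Independent manipulation replaces $K$, up to sampling error, by $T^\top KT+I-T^\top T$ for a block-diagonal contraction $T$. By operator convexity, neither operation raises any score. Klein's inequality bounds the effect of adding agents.

Because (2) holds for every report matrix, it also limits bribery through the mechanism.

**Corollary 6.2.** *In the setting of (5), let the adversary see the rational agents' reports before choosing its own. If a profile $\sigma_{\mathcal R}$ then earns at least $\sum_{i\in\mathcal R}v_i$ in total expected payment, it satisfies*
$$\frac1h\sum_{i\in\mathcal R}\gamma_i\,\mathrm{loss}(\sigma_i)\le\frac{\log(n/h)}{\log h-1}+o(1).$$

## 7 LIMITS OF PEER PREDICTION IN THE GENERAL SETTING

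The following bound does not assume that the mechanism is truthful.

**Theorem 7.1.** *For all $\alpha_0,\eta\in(0,1)$ there is a constant $C_0$ such that, whenever $M\ge C_0$ and $\alpha\ge\alpha_0$, every mechanism satisfies*
$$\Delta\le\eta+\mathrm{Inf}_\alpha\cdot\left(\frac{(1+\eta)\log M}{\log\frac1{1-\alpha}}+C_0\right).$$
*This holds even if influence is measured against local adversaries only.*

The proof is in Appendix D. Divide the crowd into $g$ independent groups, each sharing a signal. The adversary can either join the existing groups or imitate new ones, which multiplies $g$ by about $1/(1-\alpha)$. One group is consensus, and slightly more than $M$ groups can be made to look independent. The reward gap must be lost along this chain.

*Proof of Theorem 2.3.* Part 1 and the sufficiency in part 3 follow from Theorems 4.2 and 5.1. Part 2 follows from Theorem 7.1, since $\eta$ is arbitrary. For the necessity in part 3, suppose $n/h\ge M^{s}$ along a subsequence, for a fixed $s>0$. Then eventually $\alpha\ge1/2$ and $\Delta\le\eta+\mathrm{Inf}_\alpha(2/s+C_0)$. Choosing $\eta<\liminf\Delta$ bounds the influence away from zero. ∎

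The average in Definition 2.2 cannot be replaced by a maximum.

**Proposition 7.2.** *For every mechanism and $\alpha\in(0,1)$, there are a prior, a set $\mathcal R$ of size $h$, an agent $i\in\mathcal R$, and two local adversaries under which $u_i(\tau,\cdot)$ differs by at least $\Delta/\lceil1/\alpha\rceil$.*

*Proof.* Some agent $i$ earns at least $\Delta$ more under consensus than under independence. Pass between these priors by giving the other agents independent signals, in at most $\lceil1/\alpha\rceil$ batches of size at most $\alpha n$. Some batch lowers $i$'s payment by at least $\Delta/\lceil1/\alpha\rceil$. Take the prior just before that batch. An adversary containing the batch, but not $i$, can either report truthfully or replace the batch's sheets with noise. ∎

**Remark.** Requiring all pairs of agents to be correlated does not remove these obstacles. Append one common uniform bit to everyone's signal on each task. A mechanism for the larger alphabet induces a randomized mechanism for $\mathcal X$, and a local adversary knows the bits. Both bounds then apply to the reward paid for information beyond the common bit.

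## 8 CONCLUSION AND FUTURE WORK

For arbitrary priors, fixed $\alpha$, and a reward gap tending to 1, the least possible average influence is $(1+o(1))\log\frac1{1-\alpha}/\log\min\{n,c^m\}$. Attaining it requires neither a rational majority nor an estimate of the prior.

The logarithmic rate is the cost of allowing every prior. On their structured priors and for small $\alpha$, the mechanisms of [17] converge polynomially, and it would be useful to have one mechanism that attains the best rate on each class. Our results concern payments to rational agents. They do not recover correct answers, rule out relabeling of answers, or stop adversaries from being paid. Which assumptions permit these further guarantees is left open.

## REFERENCES

[1] I. Abraham, D. Dolev, R. Gonen, and J. Halpern. 2006. Distributed computing meets game theory. In *PODC*.

[2] F. Bach. 2023. Information theory with kernel methods. *IEEE Trans. Inf. Theory* 69.

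[3] S. Beigi and A. Gohari. 2018. Φ-entropic measures of correlation. *IEEE Trans. Inf. Theory* 64.

[4] R. Bhatia. 1997. *Matrix Analysis*. Springer.

[5] I. Csiszár and J. Körner. 2011. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press.

[6] A. Dasgupta and A. Ghosh. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*.

[7] R. Frongillo. 2022. Quantum information elicitation. arXiv:2203.07469.

[8] R. Frongillo. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

[9] F. Hansen and G. K. Pedersen. 2003. Jensen's operator inequality. *Bull. London Math. Soc.* 35.

[10] R. Jurca and B. Faltings. 2009. Mechanisms for making crowds truthful. *JAIR* 34.

[11] Y. Kong. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*.

[12] Y. Kong and G. Schoenebeck. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC* 7.

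[13] M. Nielsen and I. Chuang. 2010. *Quantum Computation and Quantum Information*. Cambridge University Press.

[14] D. Prelec. 2004. A Bayesian truth serum for subjective data. *Science* 306.

[15] M. Qiao and G. Valiant. 2017. Learning discrete distributions from untrusted batches. arXiv:1711.08113.

[16] G. Radanovic and B. Faltings. 2015. Incentive schemes for participatory sensing. In *AAMAS*.

[17] G. Schoenebeck, F.-Y. Yu, and Y. Zhang. 2021. Information elicitation from rowdy crowds. In *WWW*.

[18] V. Shnayder, A. Agarwal, R. Frongillo, and D. Parkes. 2016. Informed truthfulness in multi-task peer prediction. In *EC*.

[19] J. Steinhardt, G. Valiant, and M. Charikar. 2016. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*.

[20] L. Witt, T. Abbasli, K. Toyoda, W. Samek, and L. Klinger. 2026. Knowledge-free correlated agreement for incentivizing federated learning. arXiv:2605.04747.

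[21] Y. Zhang and G. Schoenebeck. 2023. Multitask peer prediction with task-dependent strategies. In *WWW*.

[22] Z. Zhao, X. Chen, and Y. Zhou. 2024. It takes two: A peer-prediction solution for blockchain verifier's dilemma. arXiv:2406.01794.

## A PROOF OF THEOREM 4.2

Let $z$ be the report matrix under $(\tau,\sigma_{\mathcal A})$, so that $z_{\mathcal R}=X_{\mathcal R}$. Taking expectations in (1) and (2) with $S=\mathcal R$ gives the first claim. The influence bound follows because
$$\big(u_i(\tau,\sigma'_{\mathcal A})-u_i(\tau,\sigma_{\mathcal A})\big)_+\le u_i(\tau,\sigma'_{\mathcal A})-v_i .$$

For part 2, a local adversary does not read the rows in $J$. The law of $z$ is therefore invariant under permuting those rows, and $\mathbb E[\Phi_i(z)-\Phi_i(X_J)]$ is the same for all $i\in J$. By (1) and (2), this value lies in $[0,\log(n/|J|)/\Lambda]$. Finally, $\mathbb E\,\Phi_i(X_J)$ does not depend on the adversary. ∎

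## B PROOF OF THEOREM 5.1

Let $[x]$ be the set of rearrangements of $x\in\mathcal X^\ell$. Let $[x|y]\subseteq[x]$ contain those that have the same table with $y$ as $x$ does. Counting gives $W(x,y)=|[x]|/|[x|y]|$. Hence $1\le W\le c^\ell$ and $W(x,x)=|[x]|$. Also, $W$ is symmetric and is unchanged when both arguments are permuted in the same way. Note that $M\le c^\ell\le cn$.

**Lemma B.1.** *Fix $w\in\mathcal X^\ell$.*

1. *$\sum_x W(x,w)/|[x]|\le B$.*
2. *If the law of $y$ is invariant under permutations of the tasks, then $\mathbb E\,W(y,w)\le B$.*
3. *If $\sigma$ is order-blind, then $\mathbb E\,W(\sigma(x),w)\le B\,W(x,w)$ for every $x$.*

*Proof.* The first sum equals $\sum_x1/|[x|w]|$, which counts the tables that occur. The second claim follows because $\Pr[y=x]\le1/|[x]|$.

For the third, put $g(x)=\mathbb E\,W(\sigma(x),w)$. Each member of $[x|w]$ is $\pi x$ for some $\pi$ fixing $w$, so $g$ is constant on $[x|w]$. If $x'$ is uniform on $[x]$, the law of $\sigma(x')$ is permutation invariant. Thus $B\ge\mathbb E\,g(x')\ge g(x)/W(x,w)$. ∎

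### B.1 Bound the influence

Define
$$\Phi_i(z_S)=\frac1Z\log\Big(\frac1n\sum_{j\in S}\kappa(z_i,z_j)\Big).$$
Since $1\le\kappa\le B^2c^\ell$, payments lie in $[0,1]$ and (1) holds.

For (2), let $a_i=\sum_{j\in S}\kappa(z_i,z_j)$ and $b_i=\sum_{j\notin S}\kappa(z_i,z_j)$. If $s(x)$ members of $S$ report $x$, then $a_i\ge s(z_i)B^2|[z_i]|$. Grouping the members of $S$ by sheet gives
$$\sum_{i\in S}\frac{b_i}{a_i}\le\sum_{j\notin S}\sum_x\frac{\kappa(x,z_j)}{B^2|[x]|}\le(n-|S|)\Big(1+\frac1B\Big).$$
Here $x=z_j$ contributes 1, and Lemma B.1(1) bounds the other terms. By concavity and Bernoulli's inequality,
$$\frac1{|S|}\sum_{i\in S}\log\Big(1+\frac{b_i}{a_i}\Big)\le\log\Big(1+\Big(1+\frac1B\Big)\frac{n-|S|}{|S|}\Big)\le\Big(1+\frac1B\Big)\log\frac n{|S|}.$$
Since $\ell\log c\le B$ and $2\log B\ge1$, we have $Z\ge(1+1/B)\,\ell\log c\ge(1+1/B)\log M$. Dividing by $Z$ proves (2).

### B.2 Bound the gain from manipulation

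Condition on all signals and on the adversary's reports. Let $z$ be the report matrix under $\tau$, and let $y$ be the one under $\sigma_{\mathcal R}$. The rows of $y$ are now independent. With the signals on the other tasks fixed, each rational strategy is order-blind on the first $\ell$ tasks.

For $j\ne i$, at most two applications of Lemma B.1(3) give
$$\mathbb E\,\kappa(y_i,y_j)\le B^2\,\mathbb E\,W(y_i,y_j)\le B^4\kappa(z_i,z_j).$$
The term $j=i$ satisfies $\kappa(y_i,y_i)/n\le cB^2\le B^4$. Since $e^{Z\mathcal L_i(z)}\ge1$, we obtain
$$\mathbb E\,e^{Z\mathcal L_i(y)}\le2B^4e^{Z\mathcal L_i(z)}.$$
Jensen's inequality yields $\mathbb E\,\mathcal L_i(y)\le\mathcal L_i(z)+\delta$.

If $\sigma_i$ is uninformed, $y_i$ has a permutation-invariant law. Lemma B.1(2) then gives $\mathbb E\,e^{Z\mathcal L_i(y)}\le B^3+B^4$, so $u_i\le\delta$.

### B.3 Bound the truthful payment

Let $H$ denote entropy, and keep sheets truncated to $\ell$ tasks. Given its symbol counts, $X_i$ is uniform on $[X_i]$. Given $X_j$ and their table, it is uniform on $[X_i|X_j]$. Hence
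$$\mathbb E\log|[X_i]|\ge\ell H(X_{i,1})-\log B,\qquad\mathbb E\log|[X_i|X_j]|\le\ell H(X_{i,1}\mid X_{j,1}).$$
So $\mathbb E\log W(X_i,X_j)\ge\ell I_{ij}-\log B$, including for $j=i$. Discard the adversarial terms in the payment and use concavity:
$$Z\,u_i(\tau,\sigma_{\mathcal A})\ge\frac\ell h\sum_{j\in\mathcal R}I_{ij}-\log B-\log\frac nh .$$
Now $I_{ij}\le I_{ii}\le\log c$ and $\ell\log c=Z-2\log B$. Together with $3\log B\le\delta Z$ and $Z\ge\log M$, this gives (3).

Under consensus, (3) with $\mathcal R=[n]$ gives payments of at least $1-\delta$. Under independence, truthful reports have the law of an uninformed profile, so payments are at most $\delta$. Thus $\Delta\ge1-2\delta$. ∎

## C PROOFS FOR THE SPECTRAL MECHANISM

Let $K_S$ be the principal block submatrix of $K$ on $S$, and let $F_i(z_S)=f(K_S)_{ii}$. Set $\Phi_i(z_S)=\operatorname{tr}F_i(z_S)/(d\log n)$. A constant sheet has an empty block and score zero.

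Put $C_S=\sum_{j\in S}A_jA_j^\top$. This sum of projections has the same nonzero eigenvalues as $K_S$, so both spectra lie in $[0,|S|]$. The singular value decomposition of $(A_j)_{j\in S}$ gives
$$F_i(z_S)=A_i^\top(\log C_S)A_i .\tag{6}$$
In particular, scores do not depend on the chosen bases. Expanding the projections in normalized indicators of level sets shows that $\|A_i^\top A_j\|_F^2=\hat\chi^2(z_i,z_j)$.

### C.1 Bound the influence

Apply Lemma 3.1 with $U$ a coordinate inclusion. For $i\in S$, we get
$$0=F_i(z_{\{i\}})\preceq F_i(z_S)\preceq F_i(z).\tag{7}$$
This proves (1) and nonnegativity. Equation (6) and $C_{[n]}\preceq nI$ show that payments are at most 1.

Let $t=\operatorname{tr}C_S\le d|S|$. If $t=0$, (2) is trivial. Otherwise, (6) and Lemma 3.2 give
$$\sum_{i\in S}\operatorname{tr}\big(F_i(z)-F_i(z_S)\big)=\operatorname{tr}C_S(\log C_{[n]}-\log C_S)\le t\log\Big(1+\frac{d(n-|S|)}t\Big).$$
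The right side increases with $t$, so it is at most $d|S|\log(n/|S|)$. This proves (2) with $\Lambda=\log n$.

### C.2 Bound the gain from manipulation

**Lemma C.1.** *Fix $z$, a set $S$, and $k\ge2$. Suppose that for each $j\in S$, every nonempty level set of $z_j$ has size at least $k$. Let $y_j=\sigma_j(z_j)$ for $j\in S$, using independent order-blind strategies, and let $y_j=z_j$ otherwise. Let $\hat A_j$ be an orthonormal basis matrix of $V(y_j)$, and put $T_j=A_j^\top\hat A_j$. Then*
$$\mathbb E\operatorname{tr}F_i(y)\le\mathbb E\operatorname{tr}\big(T_i^\top F_i(z)T_i\big)+\frac{2d}m+\frac{2nd^{3/2}(1+\log(nm))}{\sqrt{k-1}} .$$

*Proof.* For $j\in S$, order-blindness lets us write $y_j=\pi_jy_j^0$. Here $y_j^0$ has the law of $y_j$, and $\pi_j$ is an independent uniform permutation within each level set of $z_j$. Condition on all the $y_j^0$, and choose bases $\hat A_j=\pi_j\hat A_j^0$. Since $\pi_jA_j=A_j$, the contraction $T_j$ is now fixed.

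Let $D_j=\hat A_j-A_jT_j$, so $D_j=0$ for $j\notin S$. For $j\in S$, each column of $D_j$ is $\pi_jb$ for a fixed vector $b$ that has norm at most 1 and sums to zero on every level set of $z_j$. The matrix $\mathbb E[(\pi_jb)(\pi_jb)^\top]$ is block diagonal. Its block on a level set $L$ is
$$\frac{\|b_L\|^2}{|L|-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{|L|}\Big).$$
Hence $\mathbb E\langle\pi_jb,w\rangle^2\le1/(k-1)$ for every $w$ that is independent of $\pi_j$ and has norm at most 1.

Let $K$ and $\hat K$ be the matrices of $z$ and $y$. Put $T=\bigoplus_jT_j$ and $K'=T^\top KT+I-T^\top T$. Both $\hat K$ and $K'$ have identity diagonal blocks. For $j\ne l$,
$$(\hat K-K')_{jl}=D_j^\top\hat A_l+(A_jT_j)^\top D_l .$$
Each term has expected squared Frobenius norm at most $d^2/(k-1)$. Therefore
$$\mathbb E\|\hat K-K'\|_F\le\frac{2nd}{\sqrt{k-1}}.\tag{8}$$

Let $U$ stack $T$ on top of $(I-T^\top T)^{1/2}$. Then $U^\top U=I$ and $K'=U^\top(K\oplus I)U$. So the spectrum of $K'$ lies in $[0,n]$, and Lemma 3.1 with $f(1)=0$ gives
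$$f(K')_{ii}\preceq T_i^\top F_i(z)T_i.\tag{9}$$

On $[0,n]$, the function $g(t)=t\log\max\{t,1/m\}$ is within $1/m$ of $f$ and is $(1+\log(nm))$-Lipschitz. For unit eigenvectors $u$ of $\hat K$ and $v$ of $K'$, with eigenvalues $\lambda$ and $\mu$,
$$u^\top\big(g(\hat K)-g(K')\big)v=(g(\lambda)-g(\mu))\,u^\top v,\qquad u^\top(\hat K-K')v=(\lambda-\mu)\,u^\top v.$$
Summing squares over orthonormal eigenbases shows that $g$ keeps its Lipschitz constant in Frobenius norm. Consequently,
$$\operatorname{tr}\big(f(\hat K)-f(K')\big)_{ii}\le\frac{2d}m+\sqrt d\,(1+\log(nm))\,\|\hat K-K'\|_F .$$
Combining this with (8) and (9) proves the lemma. ∎

We now prove $\delta$-truthfulness. Assume $pm\ge4$, since otherwise the claimed bound is trivial. Except with probability $nce^{-pm/8}$, every agent sees each of her possible signals at least $pm/2$ times. Condition on such signals and on the adversary's reports. Apply Lemma C.1 to the truthful report matrix $z$, with $S=\mathcal R$ and $k=pm/2$. Averaging gives
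$$u_i(\sigma_{\mathcal R},\sigma_{\mathcal A})\le u_i(\tau,\sigma_{\mathcal A})-\frac{\mathbb E\operatorname{tr}\big(F_i(z)(I-T_iT_i^\top)\big)}{d\log n}+O\Big(\frac{cn\log(nm)}{\sqrt{pm}}\Big).\tag{10}$$
The subtracted term is nonnegative, because both matrices in the trace are positive semidefinite.

If $\sigma_i$ is uninformed, condition on the other agents' reports. Apply the lemma with $z_i$ constant, $S=\{i\}$, and $k=m$. The block $F_i(z)$ is empty, so $u_i$ is bounded by the error term alone.

### C.3 Bound the reward for information

Taylor's formula gives
$$f(t)=t-1+(t-1)^2\int_0^1\frac{1-s}{1+s(t-1)}\,ds .$$
The integral decreases in $t$. At $t=h$ it equals $(h\log h-h+1)/(h-1)^2$, which is at least $(\log h-1)/(h-1)$. Apply this to $K_{\mathcal R}$, whose diagonal blocks are identities, and use (7):
$$F_i(z)\succeq F_i(X_{\mathcal R})\succeq(\log h-1)\,Q_i,\qquad Q_i=\frac1{h-1}\sum_{j\in\mathcal R\setminus\{i\}}K_{ij}K_{ji}.\tag{11}$$

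The matrix $Q_i$ depends only on the signals. Its trace is the average of the $\hat\chi^2(X_i,X_j)$. Its least eigenvalue is $\gamma_i$ computed under the empirical distribution. Both are bounded, and both are continuous at $P$ among distributions with the same support. By the law of large numbers, they converge in mean to their values under $P$.

Taking traces in (11) proves (4). For (5), substitute (11) into (10) and use
$$\operatorname{tr}(I-T_iT_i^\top)=\hat\chi^2(X_i,X_i)-\hat\chi^2(X_i,\sigma_i(X_i))\in[0,d].$$

Under consensus, all $c$ symbols appear with probability tending to 1, and then (6) gives payment 1. Under independence, the bound for uninformed agents applies. Hence $\Delta\to1$, which completes the proof of Theorem 6.1. ∎

### C.4 Proof of Corollary 6.2

Let $y$ be the report matrix. By (2), the average expected payment in $\mathcal R$ is at most
$$\frac1h\sum_{i\in\mathcal R}\mathbb E\,\Phi_i(y_{\mathcal R})+\frac{\log(n/h)}{\log n}.$$
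The score $\Phi_i(y_{\mathcal R})$ is $i$'s payment against an adversary that reports constant sheets. So (5) gives $\mathbb E\,\Phi_i(y_{\mathcal R})\le v_i-\theta\gamma_i\,\mathrm{loss}(\sigma_i)+o(1)$. Rearranging proves the claim. ∎

## D PROOF OF THEOREM 7.1

Let $\epsilon$ be the influence against local adversaries. The bound $\epsilon$ also holds for every rational set of size greater than $h$. To see this, average over its $h$-subsets, treating its other members as adversaries who report truthfully.

We may therefore assume $h\ge\sqrt n$. Otherwise, replace $h$ by $\lceil\sqrt n\rceil$. For large $n$ we then still have $\alpha\ge\alpha_0$, and $\log M/\log(n/h)\le3$ can be absorbed into $C_0$.

A *labeling* $a\in\mathbb N^n$ defines a prior $P_a$: each label receives an independent uniform sheet, and agent $j$ sees the sheet of label $a_j$. Let $w_i(a)$ be $i$'s expected payment when everyone is truthful under $P_a$.

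**Lemma D.1.** *Let $a$ and $b$ agree on $\mathcal R$, where $|\mathcal R|\ge h$. Suppose every label that $b$ uses both inside and outside $\mathcal R$ is used by $a$ outside $\mathcal R$. Then*
$$\sum_{i\in\mathcal R}(w_i(a)-w_i(b))_+\le\epsilon|\mathcal R|.$$

*Proof.* Under $P_a$, a local adversary can report truthfully. It can also give each $j\notin\mathcal R$ a sheet for label $b_j$. If that label occurs in $\mathcal R$, it reads the sheet from its own signals. Otherwise, it draws one fresh sheet for the label. The reports then have the law of the signals under $P_b$. ∎

Let $\psi(g)$ be the mean of $\frac1n\sum_iw_i(a)$ over uniform $a\in[g]^n$. Let $\psi(\infty)$ be the average payment when all labels are distinct. Then $\Delta=\psi(1)-\psi(\infty)$.

Put $r=n/h$. Choose $\beta\in(0,1/2)$ with $(1+\beta)^4\le1/(1-\alpha_0)$, and let $g_0=\lceil1/\beta\rceil$. Constants in $O(\cdot)$ depend only on $\alpha_0$. The notation $o(1)$ refers to $M\to\infty$ with $\alpha_0$ and $\beta$ fixed.

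### D.1 Leave consensus

Fix $b\in[g_0]^n$ and $t\in[g_0]$. Start with every label equal to $t$. Switch the agents with $b_j\ne t$ to their labels in $b$, in at most $\lceil3/\alpha_0\rceil$ batches of size at most $\lceil\alpha_0n/3\rceil$.

For each batch, let $\mathcal A$ consist of the batch and one current holder of each label other than $t$ that is already in use. For large $n$ we have $|\mathcal A|\le\alpha_0n$, so Lemma D.1 applies. Agents with $b_i=t$ are rational at every step. Hence
$$\sum_{i:\,b_i=t}\big(w_i(1,\dots,1)-w_i(b)\big)\le\lceil3/\alpha_0\rceil\,\epsilon n .$$
Summing over $t$ and averaging over $b$ gives
$$\psi(1)-\psi(g_0)\le g_0\lceil3/\alpha_0\rceil\,\epsilon.\tag{12}$$

### D.2 Multiply the number of groups

Let $g<g'\le gr/(1+\beta)$ and $q=g/g'$. Draw $b$ uniformly from $[g']^n$ and set $\mathcal R=\{i:b_i\le g\}$. Let $a$ agree with $b$ on $\mathcal R$ and be independent and uniform in $[g]$ elsewhere. Since $qn\ge(1+\beta)h$, we have $\Pr[|\mathcal R|<h]\le e^{-\beta^2h/4}$.

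The labeling $a$ is uniform on $[g]^n$ and independent of $\mathcal R$. Thus $\mathbb E\sum_{i\in\mathcal R}w_i(a)=qn\,\psi(g)$. Next, $w_i(b)$ depends only on the partition induced by $b$, and $b_i$ is uniform given that partition. Thus $\mathbb E\sum_{i\in\mathcal R}w_i(b)=qn\,\psi(g')$.

No label of $b$ occurs both inside and outside $\mathcal R$. Lemma D.1 therefore gives
$$\psi(g)-\psi(g')\le\epsilon+e^{-\beta^2h/4}.$$

For $g\ge g_0$, we have $\lfloor gr/(1+\beta)\rfloor\ge gr/(1+\beta)^2$. So any $G\in(g_0,n^2]$ can be reached from $g_0$ in at most $1+(1+O(\beta))\log G/\log r$ steps. Since $h\ge\sqrt n$, the exponential terms sum to $o(1)$. Hence
$$\psi(g_0)-\psi(G)\le\epsilon\Big(1+(1+O(\beta))\frac{\log G}{\log r}\Big)+o(1).\tag{13}$$

### D.3 Reach independence

Let $N=c^m$. We find $G$ with $\log G\le(1+O(\beta))\log M$ and
$$\psi(G)-\psi(\infty)\le\epsilon+\beta+o(1).\tag{14}$$

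*Case 1: $N\ge n^{1-\beta}$.* Take $G=\lceil n^{1+\beta}\rceil$ and draw $a$ uniformly from $[G]^n$. Let $\mathcal R$ contain the agents whose labels are unique, and let $b$ give the others fresh distinct labels. Then $\mathbb E[n-|\mathcal R|]\le n^{1-\beta}$. By Markov's inequality, $|\mathcal R|\ge h$ with probability $1-o(1)$. Lemma D.1 bounds the contribution of $\mathcal R$ to the left side of (14) by $\epsilon+o(1)$, and the other agents contribute $o(1)$.

*Case 2: $N<n^{1-\beta}$.* Here $M=N$. Take $G=\lceil N^{1+\beta}\rceil\le2n^{1-\beta^2}$ and $q=1/(1+\beta)$. Draw $a$ uniformly from $[G]^n$, and put each agent in $\mathcal R$ independently with probability $q$. Let $\mu$ be the empirical distribution of the $G$ label sheets. Each of the following events fails with probability $o(1)$.

- (i) $|\mathcal R|\ge h$. This fails with probability at most $e^{-\beta^2h/4}$.
- (ii) Every label occurs outside $\mathcal R$. This fails with probability at most $Ge^{-(1-q)n/G}$.
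- (iii) $q\mu(x)\le1/N$ for every sheet $x$. This fails with probability at most $Ne^{-\beta^2G/(3N)}$.

Consider the following reports $y$. Rational agents are truthful. If (iii) holds, each other agent independently reports $x$ with probability $(1/N-q\mu(x))/(1-q)$. If (iii) fails, everyone is truthful.

Events (i) and (ii) depend only on $(a,\mathcal R)$. When (ii) holds, the adversary can compute $\mu$ from its own signals, so this strategy is local. Comparing it with the truthful adversary gives
$$qn\,\psi(G)\le\mathbb E\sum_{i\in\mathcal R}\mathcal L_i(y)+\epsilon n+o(n).$$

Now fix label sheets satisfying (iii), and average over $a$ and $\mathcal R$. The $n$ rows of $y$ are then independent and exactly uniform. Payments are nonnegative, so $\mathbb E\sum_{i\in\mathcal R}\mathcal L_i(y)\le n\,\psi(\infty)+o(n)$. Since $1-q\le\beta$, (14) follows.

Adding (12), (13), and (14) gives
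$$\Delta\le\beta+o(1)+\epsilon\Big((1+O(\beta))\frac{\log M}{\log r}+g_0\lceil3/\alpha_0\rceil+2\Big).$$
Choose $\beta$ small in terms of $\alpha_0$ and $\eta$, and then choose $C_0$ large. Since $r=1/(1-\alpha)$, this proves the theorem. ∎
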